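# Comparator-Adaptive Bandits with Hidden Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of linear predictors when the learner never sees a feature vector and is told only the loss of the parameter it played. General convex bandit bounds are vacuous for this problem once the dimension exceeds $\sqrt T$. We show that against an oblivious adversary the dimension can be removed altogether, without smoothness, and we determine the resulting rates. For every known convex Lipschitz loss we obtain regret $\tilde O(1+\|u\|T^{4/5})$ against all comparators $u$ simultaneously. The exponent $4/5$ is optimal for the hinge loss. When the form of the loss is hidden too, the optimal rate is $\|u\|T^{5/6}$ up to logarithms. The gap comes from a new one-point gradient estimator that has negligible bias and nearly the second moment of a two-point estimator, even at corners of the loss.

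## 1 Introduction

A doctor who can examine her patients can learn which measurements predict an illness. Suppose instead that she sends each patient a prediction rule, and the patient reports only how badly the rule did. Each patient may have a million measurements, and she receives one number. It seems that she should need at least a million patients before she learns anything.

Formally, in each round $t=1,\dots,T$ a learner chooses $w_t\in\mathbb R^d$ and observes only $\ell_t(w_t)$, where
$$\ell_t(w)=\phi_t(\langle w,x_t\rangle).$$
The feature vector $x_t$, which absorbs the label, stays hidden. We call the convex function $\phi_t$ the *link*. The regret against a comparator $u$ is
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Van der Hoeven, Cutkosky and Luo [1] use this example, with the logistic and hinge losses, to motivate their assumption that $\ell_t(0)$ is known. They then treat $\ell_t$ as an arbitrary convex function and obtain regret of order $\|u\|\sqrt d\,T^{3/4}$. With full information the regret is of order $\|u\|\sqrt T$ in any dimension [2]. This leaves a basic question about the example itself: *what does it cost to hide the features?*

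We show that in high dimension the cost is a larger exponent of $T$, with no dependence on $d$. The exponent is $4/5$ for the hinge loss, $3/4$ for the logistic loss, and $5/6$ if the links are unknown. Table 1 summarizes the results. Our lower bounds hold for i.i.d. data and exact loss values.

**Table 1.** Main results, up to logarithmic factors. In the last column, known links are bounded below and not minimized at $0$, and $C\le B\le T^{1/4}$ for a constant $C$.

| Link | Regret for all $u$ simultaneously | Minimax regret for $\lVert u\rVert\le B$ and large $d$ |
|---|---|---|
| Known, with a corner away from $0$ (Section 3) | $1+\lVert u\rVert\min\{d^{1/3}T^{2/3},T^{4/5}\}$ | $(BT)^{4/5}$ |
| Known and smooth (Section 3) | as above | $BT^{3/4}$ |
| Unknown (Section 4) | $1+\lVert u\rVert\min\{d^{1/4}T^{3/4},T^{5/6}\}$ | $BT^{5/6}$ |

**Techniques.** We learn scale and direction separately, following [2], and charge the bias to the scale learner, following [1]. We do this in a random subspace, a device used for large-margin learning [3] and for private generalized linear models [4]. With the usual one-point estimator [5], this gives $T^{5/6}$.

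To improve on that, we split a known link into logarithmically many analytic pieces and differentiate each piece at its own scale. The estimator combines randomized telescoping [6] with higher-order differences [7]. The lower bounds charge information to regret, as in [8]. They use an integration by parts related to the van Trees inequality [9] and to fingerprinting lemmas [10].

**Related work.** For general Lipschitz convex losses on the unit ball, the best known bounds are of order $\sqrt d\,T^{3/4}$ [5, 11] and $d^{3/2}\sqrt T$ [12]; see [13] for lower bounds. Our bound for known links improves on the first in every dimension, and on the second when $d\gg T^{1/7}$.

Two other models with losses of our form have been studied. Saha et al. [14] reveal the features but hide the links, and find the rate $\min\{\sqrt{dT},T^{3/4}\}$. Lattimore [15] hides a single direction that is shared by all rounds. Learning from a few coordinates of each example [16, 17] is also close in spirit.

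Dimension-free zeroth-order guarantees are known under bounds on the trace of the Hessian [18, 19]. They use smoothness and several evaluations of the same function, and our main results use neither. Finally, it matters that our predictions are unconstrained: on the unit ball, linear losses already force regret of order $\sqrt{dT}$ [20].

## 2 Preliminaries

**Notation and definitions.** All norms are Euclidean, and $s_+=\max\{s,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $T$ and $1+\|u\|$, but nothing that depends on $d$. A link is $\beta$-smooth if its derivative is $\beta$-Lipschitz. It has a *corner* at $b$ if it is not differentiable there.

### 2.1 Bandits with Hidden Features

The horizon $T\ge2$ is known. The adversary is oblivious: before play begins, it fixes features with $\|x_t\|\le1$ and convex $1$-Lipschitz links $\phi_t:\mathbb R\to\mathbb R$. As in [1], loss values are exact and $\ell_t(0)$ is known, so we normalize $\phi_t(0)=0$. Learners are required to have $\mathbb E\|w_t\|<\infty$ on every loss sequence, so that expected regret is defined.

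The link is *known* if every $\phi_t$ equals one function $\phi$ given to the learner. In that case we write $D=-\inf\phi\in[0,\infty]$. The hinge link $(1-s)_+-1$ has $D=1$ and a corner at $1$. The logistic link $\log(1+e^{-s})-\log2$ has $D=\log2$ and is smooth. We define
$$\mathcal R^*_\phi(B,d,T)=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\ \sup_{\|u\|\le B}\mathbb E[\mathcal R_T(u)].$$

### 2.2 A Black-Box Reduction

Our upper bounds share one algorithm and differ only in the gradient estimator, which must satisfy the following interface.

> **Interface 1: Gradient estimator in $\mathbb R^k$, with parameters $M\ge1$, $\gamma\in[0,1]$ and $D\in[0,\infty]$**
>
> 1. **Input:** a scale $v>0$ and a direction $z$ with $\|z\|\le1$.
> 2. Choose a random $a\in\mathbb R^k$ such that $\mathbb E|\langle a,y\rangle|\le(1+2v)\|y\|$ for every $y$.
> 3. Receive $f(a)$, where $f=\phi_t(\langle\cdot,y\rangle)$ and $y$ is hidden. Output $\hat g\in\mathbb R^k$.
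> 4. **Ensure:** if $\|y\|\le2$, then $\mathbb E\|\hat g\|^2\le M^2$ and, for all $\tilde u\in\mathbb R^k$,
> $$\mathbb Ef(a)-f(\tilde u)\le\langle\mathbb E\hat g,vz-\tilde u\rangle+\frac{M}{\sqrt T}(v+\|\tilde u\|)+\frac1T+\gamma\min\{2\|\tilde u\|,D\}.\tag{1}$$

Algorithm 1 learns the direction by Online Gradient Descent [21] and the scale by a multiplicative update of the Prod type [22].

> **Algorithm 1: Black-Box Reduction for Hidden Features**
>
> **Input:** a matrix $\Phi\in\mathbb R^{k\times d}$, a cap $V\in[1,\infty]$, and an estimator.
>
> Set $\eta=1/(4M\sqrt T)$, $v_1=\eta$ and $z_1=0$. For $t=1,\dots,T$:
>
> 1. Send $(v_t,z_t)$ to the estimator and get $a_t$.
> 2. Play $w_t=\Phi^\top a_t$, pass $\ell_t(w_t)$ to the estimator, and get $\hat g_t$.
> 3. Set $g_t=\hat g_t\mathbf 1\{\|\hat g_t\|\le M\sqrt T\}$ and $s_t=\langle g_t,z_t\rangle+2M/\sqrt T$.
> 4. Set $v_{t+1}=\min\{V,v_t(1-\eta s_t)\}$.
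> 5. Let $z_{t+1}$ be the projection of $z_t-\eta g_t$ onto the unit ball.

We run the algorithm in one of two ways. *Without projection* means $k=d$, $\Phi=I$ and $V=\infty$. *With projection* means that $k\ge10\log T$, that $\Phi$ has independent $N(0,1/k)$ entries, and that $V=e^{k/4}$.

**Lemma 1.** *If the estimator implements Interface 1, then Algorithm 1 satisfies, for all $u\in\mathbb R^d$,*
$$\mathbb E[\mathcal R_T(u)]=O\Big(1+\gamma T\min\{\|u\|,D\}+\big(\|u\|M\sqrt T+T\omega\big)\log(e+\|u\|MT)\Big).$$
*Here $\omega=0$ without projection and $\omega=\|u\|/\sqrt k$ with projection. For $\beta$-smooth links, the latter may be replaced by $(\|u\|+\beta\|u\|^2)/k$.*

The proof is in Appendix A.

## 3 Known Links

If $D=0$, always playing $0$ is optimal, so we assume $D>0$.

### 3.1 Upper Bounds for Known Links

Since $0$ is not a minimizer, $\phi$ is strictly monotone on some interval $[-r_0,r_0]$. For any $q\in\mathbb R^k$, consider the point
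$$a=\frac{\min\{r_0,1/T\}}{2(1+\|q\|)}\,q.\tag{2}$$
If $\|y\|\le2$, this point has loss at most $1/T$, and its loss determines $\langle q,y\rangle$. We call such a round a *probe* at $q$.

The gradient $\phi'(v\langle z,y\rangle)y$ is the product of two unknowns, and one probe must serve for both. A probe close to $z$ identifies the slope but says little about $y$. A distant probe does the opposite. We resolve this by writing the link as a sum of pieces, the $j$-th of which has height and length scale about $2^{-j}$. A difference quotient of that piece with step about $2^{-j}$ is bounded, and a rule of logarithmic order makes it accurate.

Let $J=\lceil\log_2T\rceil$, $n=2J$, $\Lambda=n(J+1)$ and $\tau_j=2^{-j}$. With $Z\sim N(0,1)$, define
$$\psi(s)=\frac{\phi(vs)}v,\qquad\psi_j(s)=\mathbb E\psi(s+\tau_jZ),\qquad h_0=\psi_0,\qquad h_j=\psi_j-\psi_{j-1}\quad(j\ge1).$$

M. Riesz's interpolation formula [23] states that every trigonometric polynomial $S$ of degree at most $n$ satisfies
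$$S'(0)=n\sum_{i=1}^{2n}(-1)^{i+1}\lambda_iS(t_i),\qquad t_i=\frac{(2i-1)\pi}{2n},\qquad\lambda_i=\frac1{4n^2\sin^2(t_i/2)},$$
and that $\sum_i\lambda_i=1$. Draw $i$ with probability $\lambda_i$, and put $\rho=\sin t_i$ and $K=(-1)^{i+1}n$. Taking $S(t)=P(\sin t)$ gives
$$\mathbb E[KP(\rho)]=P'(0)\quad\text{for every polynomial $P$ of degree at most $n$.}\tag{3}$$

> **Algorithm 2: Multiscale One-Point Estimator**
>
> 1. Independently draw $j$ uniformly from $\{0,\dots,J\}$, the pair $(\rho,K)$, and $\xi\sim N(0,I_k)$.
> 2. Probe at $q=z+\tau_j\rho\,\xi/4$ and recover $\langle q,y\rangle$. If the observed value lies outside $\phi([-r_0,r_0])$, output $0$.
> 3. Otherwise output $G=4(J+1)K\,\tau_j^{-1}h_j(\langle q,y\rangle)\,\xi$.

**Lemma 2.** *Let $\|z\|\le1$, $\|y\|\le2$ and $f=\phi(\langle\cdot,y\rangle)$. There is a differentiable convex function $f^\circ$ with $f\le f^\circ\le f+v/T$ such that*
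$$\|\mathbb EG-\nabla f^\circ(vz)\|\le\frac{4\Lambda}{T^2},\qquad\mathbb E\|G\|^2\le(18\Lambda)^2k.$$

Up to logarithms, this is the $O(k)$ second moment of a two-point estimator [24]. The usual one-point estimator can have second moment of order $kT^2$ at the same accuracy.

A probe gives up the gain available in its round, so we probe only occasionally. With probability $\gamma\in(0,1]$ we run Algorithm 2 and output $\hat g=(1-\gamma)G/\gamma$. Otherwise we choose $a=vz$ and output $\hat g=0$. This implements Interface 1 with $M=18\Lambda\sqrt{k/\gamma}$.

For a comparator of unit norm, Lemma 1 then charges $\gamma T$ for probing, $\sqrt{kT/\gamma}$ for noise and $T/\sqrt k$ for the projection. These balance at $T^{4/5}$. Lemma 2 and the next theorem are proved in Appendix B.1.

**Theorem 1.** *Let $\phi$ be any known link.*

*(a) Algorithm 1 can be tuned, using only $d$ and $T$, so that for all $u\in\mathbb R^d$,*
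$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(1+\|u\|\min\{d^{1/3}T^{2/3},\,T^{4/5}\}\big).$$

*(b) If $D<\infty$ and $B\ge1$, then $\mathcal R^*_\phi(B,d,T)=\tilde O\big(\min\{T,\,(B^2d)^{1/3}T^{2/3},\,(BT)^{4/5}\}\big)$.*

*(c) If in addition $\phi$ is $\beta$-smooth, then $\mathcal R^*_\phi(B,d,T)=\tilde O\big(\min\{T,\,BT^{3/4}\}\big)$.*

*The constants in (a) are absolute. Those in (b) and (c) depend only on $D$ and $\beta$.*

### 3.2 Lower Bounds for Known Links

The next theorem holds for each link individually.

**Theorem 2.** *Suppose $0<D<\infty$. There are $c,C>0$, depending only on $\phi$, such that for all $B,d,T\ge C$,*
$$\mathcal R^*_\phi(B,d,T)\ge c\min\{T,\ d\sqrt T,\ BT^{3/4}\}.$$
*If $\phi$ has a corner at some $b\ne0$, then*
$$\mathcal R^*_\phi(B,d,T)\ge c\min\{T,\ d\sqrt T,\ (B^2d)^{1/3}T^{2/3},\ (BT)^{4/5}\}.$$
*Both bounds hold even if the learner observes $\langle w_t,x_t\rangle$.*

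When $d\ge BT^{1/4}$, the term $d\sqrt T$ can be dropped from both minima. Throughout that range, Theorems 1 and 2 therefore determine the dependence on all three parameters:
$$\mathcal R^*_{\rm hinge}=\tilde\Theta\big(\min\{T,(B^2d)^{1/3}T^{2/3},(BT)^{4/5}\}\big),\qquad\mathcal R^*_{\rm logistic}=\tilde\Theta\big(\min\{T,BT^{3/4}\}\big).$$

The proof, in Appendix B.2, hides a small shift in the mean of the features. Every good predictor puts constant weight on one noisy coordinate, and this noise masks the shift. To see the shift, the learner must play poor predictors. A corner makes small errors in the predictor more expensive, which allows a harder instance at the same comparator norm.

## 4 Unknown Links

Now let the adversary also choose the links and hide them from the learner.

### 4.1 Upper Bound for Unknown Links

We use a Gaussian version of the estimator of [1]:
$$a=v(z+\delta\xi),\qquad\hat g=\frac{f(a)}{v\delta}\,\xi,\qquad\xi\sim N(0,I_k).\tag{4}$$
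The loss depends on only one direction of $\xi$, so the cost of the perturbation does not grow with $k$.

**Theorem 3.** *Algorithm 1 with the estimator (4) can be tuned, using only $d$ and $T$, so that for all $u\in\mathbb R^d$,*
$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(1+\|u\|\min\{d^{1/4}T^{3/4},\,T^{5/6}\}\big).$$

### 4.2 Lower Bound for Unknown Links

In high dimension this rate cannot be improved, even by a learner that knows the comparator norm. In particular, Theorem 1 requires knowledge of the link.

**Theorem 4.** *There is an absolute $c>0$ with the following property. For every $B>0$, every $d\ge14T^{1/3}$ and every learner, there are links, features and a comparator with $\|u\|\le B$ such that $\mathbb E[\mathcal R_T(u)]\ge cBT^{5/6}$.*

Both theorems are proved in Appendix C.

## 5 Conclusion

Linear predictors can be learned from loss values alone, at a rate that does not depend on the dimension. In high dimension the minimax exponent is $4/5$ for the hinge loss, $3/4$ for the logistic loss and $5/6$ for unknown links.

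Three questions remain. First, our bounds for known links do not match when $d\ll BT^{1/4}$, where the lower bound is $d\sqrt T$. Second, Theorem 1(b) and (c) use $B$ for tuning, and we have not shown that one learner attains them for all $B$ at once. Third, the projection argument needs features that are independent of $\Phi$, so the dimension-free bounds do not cover adaptive adversaries.

## A Details from Section 2

**Proof of Lemma 1.** Put $y_t=\Phi x_t$ and $f_t=\phi_t(\langle\cdot,y_t\rangle)$, so that $\ell_t(w_t)=f_t(a_t)$. Since $T\ge2$, we always have $|\eta s_t|\le1/2$. Thus $v_t$ is positive and bounded.

*Regret in the subspace.* Condition on $\Phi$ and suppose that $\|y_t\|\le2$ for all $t$. Fix $\tilde u=rz^*$ with $\|z^*\|=1$ and $0\le r\le V$. Truncation changes the conditional mean of $\hat g_t$ by at most $M^2/(M\sqrt T)=M/\sqrt T$ in norm. By (1), $\mathbb E[f_t(a_t)-f_t(\tilde u)]$ is therefore at most $1/T+\gamma\min\{2r,D\}$ plus the expectation of
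$$\langle g_t,v_tz_t-\tilde u\rangle+\frac{2M}{\sqrt T}(v_t+r)=s_t(v_t-r)+r\langle g_t,z_t-z^*\rangle+\frac{4Mr}{\sqrt T}.$$

The standard bound for Online Gradient Descent gives
$$\mathbb E\sum_t\langle g_t,z_t-z^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\mathbb E\|g_t\|^2\le\frac{17}8M\sqrt T.$$

For the scale, let $\Psi(v)=r\log(r/v)-r+v\ge0$, with $0\log0=0$. This function increases on $[r,\infty)$, so applying the cap cannot increase it. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\Psi(v_{t+1})-\Psi(v_t)\le-r\log(1-\eta s_t)-\eta s_tv_t\le\eta s_t(r-v_t)+r\eta^2s_t^2.$$
Summing, and using $v_1=\eta$ and $\mathbb Es_t^2\le6M^2$, we obtain
$$\mathbb E\sum_ts_t(v_t-r)\le1+\frac r\eta\log\Big(1+\frac r\eta\Big)+\frac32rM\sqrt T.$$
Altogether,
$$\mathbb E\sum_t\big(f_t(a_t)-f_t(\tilde u)\big)\le2+rM\sqrt T\big(8+4\log(1+4rM\sqrt T)\big)+\gamma T\min\{2r,D\}.\tag{5}$$
This proves the lemma without projection.

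*Effect of the projection.* Let $\tilde u=\Phi u$ and $r=\|\tilde u\|$, and write
$$\mathcal R_T(u)=\sum_t\big(f_t(a_t)-f_t(\tilde u)\big)+\sum_t\big(f_t(\tilde u)-\ell_t(u)\big).$$
The variable $\langle\Phi u,\Phi x_t\rangle$ has mean $\langle u,x_t\rangle$ and variance at most $2\|u\|^2/k$. Hence the second sum has expectation at most $T\|u\|\sqrt{2/k}$. For $\beta$-smooth links the first-order term has mean zero, and the expectation is at most $\beta T\|u\|^2/k$.

For the first sum, let $\mathcal E=\{\max_t\|y_t\|\le2\}$. On $\mathcal E\cap\{r\le V\}$ we use (5). On $\mathcal E\cap\{r>V\}$ we use (5) with comparator $0$, together with $-f_t(\tilde u)\le2r$. Since $\log r>k/4$ on this event, the resulting bound is
$$2+2Tr\le2+\frac{8T}k\,r\log(1+r).$$
We now average these bounds over $\Phi$. We have $\mathbb Er^2=\|u\|^2$, and $\log^2$ is concave on $[e,\infty)$. The Cauchy–Schwarz and Jensen inequalities give, for every $\lambda>0$,
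$$\mathbb E[r\log(e+\lambda r)]\le\|u\|\log(e+\lambda\|u\|),\qquad\mathbb E\min\{2r,D\}\le\min\{2\|u\|,D\}.$$

It remains to treat $\mathcal E^c$. The Chernoff bound for a chi-squared variable gives $\mathbb P(\mathcal E^c)\le T(4e^{-3})^{k/2}\le Te^{-0.8k}$. For any $\Phi$, step 2 of Interface 1 bounds the conditional expectation of the first sum by $\sum_t(3V+r)\|y_t\|$. Also $\mathbb E\|y_t\|^2\le1$ and $\mathbb E[r^2\|y_t\|^2]\le3\|u\|^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most
$$T^{3/2}e^{-0.4k}\big(3e^{k/4}+2\|u\|\big)\le3+2\|u\|,$$
because $k\ge10\log T$. Adding the contributions proves the lemma. ∎

## B Details from Section 3

### B.1 Details of Section 3.1

**Proof of Lemma 2.** The function $\psi$ is convex and $1$-Lipschitz, with $\psi(0)=0$. Hence $0\le\psi_j-\psi\le\tau_j$. Define $f^\circ(a)=v\psi_J(\langle a,y\rangle/v)$. It is convex and differentiable, and $f\le f^\circ\le f+v/T$. With $s=\langle z,y\rangle$,
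$$\nabla f^\circ(vz)=\psi_J'(s)\,y=\sum_{j=0}^Jh_j'(s)\,y.$$

*Second moment.* We have $|h_0(x)|\le|x|+1$, and $|h_j|\le2\tau_j$ for $j\ge1$. Therefore $\|G\|\le\Lambda(12+|\langle\xi,y\rangle|)\|\xi\|$. Since $\mathbb E[\langle\xi,y\rangle^2\|\xi\|^2]=(k+2)\|y\|^2$,
$$\mathbb E\|G\|^2\le\Lambda^2\big(288k+8(k+2)\big)\le(18\Lambda)^2k.$$

*Bias.* If $y=0$, then $\mathbb EG=0=\nabla f^\circ(vz)$. Otherwise let $r=\|y\|$ and $Z=\langle\xi,y\rangle/r$. The component of $\xi$ orthogonal to $y$ is centered and independent of $(j,\rho,K,Z)$. Thus
$$\mathbb EG=\frac yr\sum_{j=0}^J\frac4{\tau_j}\,\mathbb E\big[KZ\,h_j(s+\tau_j\rho rZ/4)\big].\tag{6}$$

Let $\mathrm{He}_n$ be the Hermite polynomial with $\mathbb E\,\mathrm{He}_n(Z)^2=n!$. Gaussian integration by parts gives
$$\psi_j^{(n+1)}(x)=\tau_j^{-n}\,\mathbb E[\psi'(x+\tau_jZ)\,\mathrm{He}_n(Z)],$$
and so $|h_j^{(n+1)}|\le2\tau_j^{-n}\sqrt{n!}$.

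Expand $h_j$ in (6) around $s$ to degree $n$. By (3), the Taylor polynomial contributes exactly $rh_j'(s)$ to the $j$-th summand. The remainder contributes at most
$$\frac4{\tau_j}\cdot n\cdot\frac{2\tau_j^{-n}\sqrt{n!}}{(n+1)!}\Big(\frac{\tau_jr}4\Big)^{n+1}\mathbb E|Z|^{n+2}=2nr\Big(\frac r4\Big)^n\frac{\sqrt{n!}}{n!!}\le4n2^{-n}.$$
Here we used that $n$ is even, so that $\mathbb E|Z|^{n+2}=(n+1)!!$, and that $n!!\ge\sqrt{n!}$. Summing over $j$ and using $2^{-n}\le T^{-2}$ finishes the proof. ∎

**Proof of Theorem 1.** We first verify Interface 1 with $M=18\Lambda\sqrt{k/\gamma}$. Step 2 holds because $\|a\|\le\max\{1,v\}$. Lemma 2 gives $\mathbb E\|\hat g\|^2\le\mathbb E\|G\|^2/\gamma\le M^2$. By (2),
$$\mathbb Ef(a)-f(\tilde u)\le(1-\gamma)\big(f(vz)-f(\tilde u)\big)+\frac1T+\gamma\min\{2\|\tilde u\|,D\}.$$
By Lemma 2 and the convexity of $f^\circ$,
$$f(vz)-f(\tilde u)\le f^\circ(vz)-f^\circ(\tilde u)+\frac vT\le\langle\mathbb EG,vz-\tilde u\rangle+\Big(\frac1T+\frac{4\Lambda}{T^2}\Big)(v+\|\tilde u\|).$$
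Since $\mathbb E\hat g=(1-\gamma)\mathbb EG$, inequality (1) follows. Lemma 1 now gives
$$\mathbb E[\mathcal R_T(u)]=\tilde O\Big(1+\gamma T\min\{\|u\|,D\}+\|u\|\sqrt{kT/\gamma}+T\omega\Big).\tag{7}$$

In the tunings below, $k_0=d$ means no projection. Any other choice of $k_0$ means projection with $k=\lceil k_0+10\log T\rceil$. This rounding costs only a logarithmic factor.

(a) Take $k_0=\min\{d,T^{2/5}\}$ and $\gamma=(k_0/T)^{1/3}$. Every term of (7) after the first is $\tilde O(\|u\|k_0^{1/3}T^{2/3})$.

(b) Take $k_0=\min\{d,(BT)^{2/5}\}$. If $B^2k_0>T$, the claimed bound is of order $T$, and always playing $0$ has regret at most $DT$. Otherwise take $\gamma=(B^2k_0/T)^{1/3}$. For $\|u\|\le B$, every term of (7) is $\tilde O((B^2k_0)^{1/3}T^{2/3})$, which is the claim.

(c) If $B>T^{1/4}$, play $0$. Otherwise project with $k_0=BT^{1/4}$ and take $\gamma=BT^{-1/4}$. With the smooth choice of $\omega$, every term of (7) is $\tilde O(BT^{3/4})$. ∎

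### B.2 Details of Section 3.2

Both of our lower bounds draw $\theta$ uniformly from $[-1,1]^m$. Given $\theta$, the rounds are i.i.d. with mean loss $F_\theta$, and the comparator is a point $u_\theta$. The whole sequence can be drawn before play begins.

In both constructions $F_\theta$ is bounded below. A regret bound that holds for every realization can therefore be integrated over rounds $T,T-1,\dots,1$ in turn, and then over $\theta$. So it suffices to bound from below
$$\overline{\mathcal R}=\sum_t\mathbb E[F_\theta(w_t)-F_\theta(u_\theta)].$$

We work in $\mathbb R\times\mathbb R^m$ and set any further feature coordinates to zero. Write $w=(w_0,\bar w)$ and $e(w)=\bar w/\|\bar w\|$, using a fixed unit vector when $\bar w=0$.

The noise variables $\nu_0,\dots,\nu_m$ are drawn afresh in each round. They are independent, with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$, and its Fisher information is $\mathcal J=\int(p')^2/p=\pi^2$. Stam's inequality [25] states that $1/\mathcal J(X+Y)\ge1/\mathcal J(X)+1/\mathcal J(Y)$ for independent $X$ and $Y$. Hence, for every $\sigma\ne0$, the sum $\sum_i\sigma_i\nu_i$ has a compactly supported $C^1$ density with Fisher information at most $\pi^2/\|\sigma\|^2$.

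**Lemma 3.** *Suppose that in round $t$ the learner observes side information, whose conditional law does not depend on $\theta$, and then a real number. Given the past and the side information, suppose that one of the following holds.*

- *The law of the number does not depend on $\theta$. In this case set $I_t=0$.*
- *The number is $\mu_t(\theta)+\sum_i\sigma_{t,i}\nu_i$, where $\mu_t$ is $L_t$-Lipschitz and $\sigma_t\ne0$. In this case set $I_t=\pi^2L_t^2/\|\sigma_t\|^2$.*

*Then every unit vector $e$ computed from the observations and the learner's randomness satisfies*
$$\mathbb E\langle e,\theta\rangle^2\le1+\frac14\sum_t\mathbb EI_t.$$

**Proof.** Assume the right-hand side is finite, and condition on the learner's randomness. The history $\mathcal H$ has a density $P_\theta(\mathcal H)$ with respect to a measure that does not depend on $\theta$. It is the product of the shifted noise densities over rounds of the second kind, so it is Lipschitz in $\theta$.

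Let $S=\nabla_\theta\log P_\theta$. Given $\theta$, this is a sum of martingale differences, because the derivative of each noise density integrates to zero. Hence $\mathbb E\|S\|^2\le\sum_t\mathbb EI_t$. Also $\nabla_\theta P_\theta=P_\theta S$ almost everywhere, since a nonnegative function has zero gradient at any interior zero where it is differentiable.

For a Lipschitz function $g$ on the cube, integration by parts gives
$$\int\theta_i\,g\,d\theta=\int\frac{1-\theta_i^2}2\,\partial_ig\,d\theta.$$
Apply this to $g=e_i\langle e,\theta\rangle P_\theta(\mathcal H)$ with $\mathcal H$ fixed. Summing over $i$ and integrating over $\mathcal H$ yields
$$\mathbb E\langle e,\theta\rangle^2=\mathbb E\sum_i\frac{1-\theta_i^2}2\big(e_i^2+e_i\langle e,\theta\rangle S_i\big)\le\frac12+\frac12\mathbb E\big[|\langle e,\theta\rangle|\,\|S\|\big].$$
The last term is at most $\frac12\mathbb E\langle e,\theta\rangle^2+\frac18\mathbb E\|S\|^2$. Rearranging proves the lemma. ∎

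Below, $\phi''$ is the distributional second derivative of $\phi$. It is a nonnegative measure of total mass at most $2$.

**Lemma 4.** *Suppose $0<D<\infty$, and fix $b\ne0$ and $\kappa>0$. Put $A=|b|+4$ and $\bar\tau=\min\{1,|b|\}/2$. There is $c_*\in(0,1)$, depending only on $\phi$, $b$ and $\kappa$, with the following property. Suppose that*
$$0<\tau\le\bar\tau,\qquad\phi''\big([b-\tau/4,\,b+\tau/4]\big)\ge\kappa,$$
$$1/c_*\le m\le d-1,\qquad0<\varepsilon\le c_*,\qquad T\varepsilon^4\tau\le c_*m^2.$$
*Then $\mathcal R^*_\phi(B,d,T)\ge c_*T\varepsilon^2\tau$ for every $B\ge A(1+\varepsilon\tau\sqrt m)$, even if the learner observes $\langle w_t,x_t\rangle$.*

**Proof.** Constants in this proof depend only on $\phi$, $b$ and $\kappa$. After reflecting the link and the features if necessary, there are $c_0,\varrho\in(0,1]$ such that $\phi'\le-c_0$ on $(-\infty,2\varrho]$.

*The instance.* Let $\nu=(\nu_1,\dots,\nu_m)$. Each round has one of three types:
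$$x=\begin{cases}(b+\tau\nu_0,\ \ \nu/\sqrt m)&\text{curvature},\\(-1+\nu_0,\ \ \nu/\sqrt m+\varepsilon\theta/m)&\text{signal},\\(\varrho(1+\nu_0),\ \ \nu/\sqrt m)&\text{balance}.\end{cases}$$
In every case $\|x\|\le A$. Dividing the features by $A$ and multiplying all parameters by $A$ leaves the losses unchanged. It therefore suffices to use a comparator of norm at most $1+\varepsilon\tau\sqrt m$.

Let $\zeta$ be the first coordinate of $x$. It has a density, so $\phi'(\zeta)$ exists almost surely. The mean of $\zeta\phi'(\zeta)$ lies in $[c_0,1]$ for signal rounds, in $[-1,-c_0\varrho]$ for balance rounds, and in $[-A,A]$ for curvature rounds. We can thus choose the probabilities of the three types, each at least a positive constant, so that
$$\mathbb E[\zeta\phi'(\zeta)]=0.\tag{8}$$

Let $F_0$ be the mean loss when $\theta=0$, and let $w^*=(1,0)$. For a given $w$, put
$$s=\frac{\|\bar w\|}{\sqrt m},\qquad r=|w_0-1|+s,\qquad H(w)=\min\Big\{r,\frac{r^2}\tau\Big\},\qquad N=\frac{\langle\bar w,\nu\rangle}{\sqrt m}.$$

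*Step 1: the cost of leaving $w^*$.* Define $\Delta_\zeta(h)=\phi(\zeta+h)-\phi(\zeta)-h\phi'(\zeta)$. It is nonnegative, and it does not decrease as $h$ moves away from $0$. By (8) and $\mathbb EN=0$,
$$F_0(w)-F_0(w^*)=\mathbb E\,\Delta_\zeta\big((w_0-1)\zeta+N\big).$$
We keep only curvature rounds, in which $\zeta$ has the sign of $b$ and $|\zeta|\ge|b|/2$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma(w_0-1)b\ge0$.

The variable $N$ is symmetric and independent of $\zeta$, with $\mathbb EN^2=s^2\,\mathbb E\nu_1^2$ and $\mathbb EN^4\le3s^4$. By the Paley–Zygmund inequality, $\varsigma N\ge cs$ with probability at least $c$. On that event, $\varsigma((w_0-1)\zeta+N)\ge c'r$. Hence
$$F_0(w)-F_0(w^*)\ge c''\chi(\varsigma c'r),\qquad\text{where }\chi(h)=\mathbb E\,\Delta_{b+\tau\nu_0}(h).$$
The function $\chi$ is convex and $\chi(0)=\chi'(0)=0$. Since $p\ge1/2$ on $[-1/2,1/2]$, for $|h|\le\tau/4$ we have
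$$\chi''(h)=\int\frac1\tau\,p\Big(\frac{x-b-h}\tau\Big)\,\phi''(dx)\ge\frac\kappa{2\tau}.$$
So $\chi(h)\ge\frac\kappa{16}\min\{|h|,h^2/\tau\}$ for all $h$. We conclude that $F_0(w)-F_0(w^*)\ge c_1H(w)$ for a constant $c_1>0$.

*Step 2: the learner's gain from the signal.* Let $\alpha=|\langle e(w),\theta\rangle|/\sqrt m\le1$. Since $\phi$ is $1$-Lipschitz, $F_\theta(w)\ge F_0(w)-\varepsilon s\alpha$. Assume $\varepsilon\le c_1/2$. If $r\ge\tau$, then $\varepsilon s\alpha\le c_1H(w)/2$. If $r<\tau$, then $\varepsilon s\alpha\le c_1r^2/(2\tau)+\varepsilon^2\tau\alpha^2/(2c_1)$. In both cases,
$$F_\theta(w)-F_0(w^*)\ge\frac{c_1}2H(w)-\frac{\varepsilon^2\tau}{2c_1}\,\alpha^2.\tag{9}$$

*Step 3: the comparator's gain.* Let $u_\theta=(1,c_2\varepsilon\tau\theta)$, where $c_2\in(0,1]$ is chosen below. Its norm is at most $1+\varepsilon\tau\sqrt m$. For this point, $\mathbb EN^2\le(c_2\varepsilon\tau)^2$. We have $\langle u_\theta,x\rangle=\zeta+N$, except in signal rounds, where there is an additional shift $c_2\varepsilon^2\tau\|\theta\|^2/m\le c_2\varepsilon\tau$.

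For each type, the density of $\zeta$ is $O(1/\tau)$, so the map $h\mapsto\mathbb E\phi(\zeta+h)$ has second derivative $O(1/\tau)$. For signal rounds, its derivative at $0$ is at most $-c_0$. A second-order expansion gives
$$F_\theta(u_\theta)-F_0(w^*)\le-c\,c_2\varepsilon^2\tau\,\frac{\|\theta\|^2}m+Cc_2^2\varepsilon^2\tau,$$
with $c$ and $C$ independent of $c_2$. Since $\mathbb E\|\theta\|^2=m/3$, a small enough $c_2$ yields a constant $c_3>0$ with
$$\mathbb EF_\theta(u_\theta)\le F_0(w^*)-c_3\varepsilon^2\tau.\tag{10}$$

*Step 4: information.* Reveal both the type and $\langle w,x\rangle$ to the learner. Only signal rounds with $w\ne0$ depend on $\theta$. In such a round,
$$\langle w,x\rangle=-w_0+\frac\varepsilon m\langle\bar w,\theta\rangle+w_0\nu_0+N.$$
Lemma 3 therefore applies with
$$I_t\le\frac{\pi^2\varepsilon^2}m\cdot\frac{s^2}{w_0^2+s^2}\le\frac{4\pi^2\varepsilon^2}m\min\{1,r^2\}\le\frac{4\pi^2\varepsilon^2}mH(w_t).$$
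The middle inequality uses that $w_0\ge1/2$ whenever $r\le1/2$.

Let $Q=\sum_t\mathbb EH(w_t)$. If $Q=\infty$, then $\overline{\mathcal R}=\infty$ by (9). Otherwise Lemma 3 gives $\mathbb E\alpha^2\le1/m+\pi^2\varepsilon^2Q/m^2$ in every round. Combining this with (9) and (10),
$$\overline{\mathcal R}\ge\Big(\frac{c_1}2-\frac{\pi^2T\varepsilon^4\tau}{2c_1m^2}\Big)Q+\Big(c_3-\frac1{2c_1m}\Big)T\varepsilon^2\tau.$$
For small enough $c_*$, the first bracket is nonnegative and the second is at least $c_*$. ∎

**Proof of Theorem 2.** We apply Lemma 4, writing $c'$ for a sufficiently small constant. Taking $C$ large ensures that $B\ge2A$ and that $m\ge1/c_*$ below. The norm condition of the lemma then follows from $\varepsilon^2\tau^2m\le B^2/(4A^2)$.

*General links.* The support of $\phi''$ contains some $b\ne0$. Otherwise $\phi$ would be linear on each half-line, forcing $D\in\{0,\infty\}$. Take $\tau=\bar\tau$ and $\kappa=\phi''([b-\tau/4,b+\tau/4])>0$. Let
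$$R=\min\{T,d\sqrt T,BT^{3/4}\},\qquad m=\lfloor R/\sqrt T\rfloor-1,\qquad\varepsilon=c'\sqrt{R/T}.$$
Then $m\le d-1$ and $\varepsilon\le c'$. Moreover,
$$T\varepsilon^4\tau\le\frac{c'^4R^2}T\le c_*m^2,\qquad\varepsilon^2\tau^2m\le\frac{c'^2R^2}{T^{3/2}}\le c'^2B^2.$$
Lemma 4 gives regret at least $c_*c'^2\bar\tau R$.

*Links with a corner.* Let $\kappa$ be the jump of $\phi'$ at $b$. Every $\tau\le\bar\tau$ is now admissible, with the same $c_*$. Let $R=\min\{T,d\sqrt T,(B^2d)^{1/3}T^{2/3},(BT)^{4/5}\}$, and take
$$m=\min\{d-1,\lfloor\sqrt R\rfloor\},\qquad\varepsilon=\frac{c_*m}{\sqrt R},\qquad\tau=\frac{c'R^2}{Tm^2}.$$
Then $\varepsilon\le c_*$ and $T\varepsilon^4\tau=c_*^4c'm^2\le c_*m^2$. Since $m\ge\frac12\min\{d,\sqrt R\}$,
$$\tau\le4c'\max\Big\{\frac{R^2}{Td^2},\frac RT\Big\}\le4c',\qquad\varepsilon^2\tau^2m\le2c'^2\max\Big\{\frac{R^3}{T^2d},\frac{R^{5/2}}{T^2}\Big\}\le2c'^2B^2.$$
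Lemma 4 gives regret at least $c_*T\varepsilon^2\tau=c_*^3c'R$. ∎

## C Details from Section 4

**Proof of Theorem 3.** Let $\delta=\min\{1,(k/T)^{1/4}\}$. We check that (4) implements Interface 1 with $\gamma=0$ and $M=4\sqrt k/\delta$. Step 2 holds because $\mathbb E|\langle a,y\rangle|\le2v\|y\|$. If $\|y\|\le2$, then $|f(a)|\le|\langle a,y\rangle|$ gives
$$\mathbb E\|\hat g\|^2\le\delta^{-2}\big(k\langle z,y\rangle^2+\delta^2(k+2)\|y\|^2\big)\le M^2.$$

Let $f^v(\cdot)=\mathbb Ef(\cdot+v\delta\xi)$. This function is convex, it satisfies $f^v\le f+2v\delta$, and $\nabla f^v(vz)=\mathbb E\hat g$. Hence
$$\mathbb Ef(a)-f(\tilde u)\le f^v(vz)-f^v(\tilde u)+2v\delta\le\langle\mathbb E\hat g,vz-\tilde u\rangle+2v\delta.$$
Since $2\delta\le M/\sqrt T$, this implies (1).

Lemma 1 now gives regret $\tilde O(1+\|u\|k^{1/4}T^{3/4}+T\omega)$. If $d\le T^{1/3}$, use no projection. Otherwise project with $k=\lceil T^{1/3}+10\log T\rceil$. ∎

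**Proof of Theorem 4.** We use the conventions of Appendix B.2, with $m=\lceil12T^{1/3}\rceil\le d-1$. In each round draw $y$ uniformly from the unit sphere of $\mathbb R^m$, and set
$$x=(1,y),\qquad u_\theta=(2,\theta/\sqrt m),\qquad\phi_t(s)=\big(s-\langle u_\theta,x\rangle\big)_++\big(\nu_0-\tfrac12\big)s.$$
Since $\langle u_\theta,x\rangle\ge1$, we have $\phi_t(0)=0$. The link is convex and $\frac32$-Lipschitz. We normalize the instance at the end.

*Regret in one round.* Fix $w$ and write $e=e(w)$ and $\theta^\perp=\theta-\langle e,\theta\rangle e$. By the symmetry of $y$,
$$F_\theta(w)-F_\theta(u_\theta)=\tfrac12\mathbb E|\langle w-u_\theta,x\rangle|\ge\tfrac12\mathbb E\big|\langle\bar w-\theta/\sqrt m,\,y\rangle\big|.$$
A coordinate of $y$ has second moment $1/m$ and fourth moment at most $3/m^2$. By Hölder's inequality, its mean absolute value is at least $1/\sqrt{3m}$. Moreover, $\|\bar w-\theta/\sqrt m\|\ge\|\theta^\perp\|/\sqrt m\ge\|\theta^\perp\|^2/m$. Thus
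$$F_\theta(w)-F_\theta(u_\theta)\ge\frac{\|\theta\|^2-\langle e,\theta\rangle^2}{2m\sqrt{3m}}.\tag{11}$$

*Information in one round.* Let $e'$ be a unit vector orthogonal to $e$ with $\theta^\perp=\|\theta^\perp\|e'$. Reveal $Y_1=\langle e,y\rangle$ and $Y_2=\langle e',y\rangle$ as side information. By rotational invariance, their joint law does not depend on $\theta$. With $s=w_0+\|\bar w\|Y_1$, the observed loss is
$$\Big(s-2-\frac{Y_1\langle e,\theta\rangle+Y_2\|\theta^\perp\|}{\sqrt m}\Big)_+-\frac s2+s\nu_0.$$
The fraction inside the positive part has absolute value at most $1$. If $s\le1$, the positive part therefore vanishes, and the observation does not depend on $\theta$.

If $s>1$, the noise has coefficient larger than $1$. The map $\theta\mapsto(\langle e,\theta\rangle,\|\theta^\perp\|)$ is $1$-Lipschitz, so $I_t\le\pi^2(Y_1^2+Y_2^2)/m$. Hence $\mathbb EI_t\le2\pi^2/m^2$. By Lemma 3, in every round
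$$\mathbb E\langle e(w_t),\theta\rangle^2\le1+\frac{\pi^2T}{2m^2}\le\frac m6.$$
Since $\mathbb E\|\theta\|^2=m/3$, inequality (11) yields
$$\overline{\mathcal R}\ge\frac T{12\sqrt{3m}}\ge cT^{5/6}.$$

*Normalization.* Multiply the links by $2/3$, divide the features by $\sqrt2$, and multiply all parameters by $\sqrt2$. The instance is now admissible, with $\|u_\theta\|\le\sqrt{10}$. Finally, replace each link by $\lambda\phi_t(\cdot/\lambda)$ with $\lambda=B/\sqrt{10}$. This preserves the Lipschitz constant and multiplies both the comparator and the lower bound by $\lambda$. ∎
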